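\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\dist}{dist}

\title[Superpositions with $d+1$ units in the first layer]{Kolmogorov superpositions and fixed weight neural networks with $d+1$ units in the first hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that every continuous function on $[0,1]^d$ is a sum of fewer than $6(d+1)3^d$ continuous univariate functions of fixed linear combinations of the $d+1$ quantities $\phi(x_1), \ldots, \phi(x_d)$, $\phi(\lambda_1 x_1 + \ldots + \lambda_d x_d)$. The continuous increasing function $\phi$ and the numbers $\lambda_q$ do not depend on the represented function. Kolmogorov's formula has fewer outer terms, but uses $d(2d+1)$ inner quantities. For $d \ge 2$, we show that a finite system of weights admits a representation of this type if and only if it spans $\R^d$ after any one weight is deleted. It follows that a two hidden layer network with a specific smooth sigmoidal activation function, $d+1$ first layer neurons with fixed weights, and a second layer of fixed size (exponential in $d$) approximates every continuous function on the cube uniformly with arbitrary precision. For $d \ge 2$, no network with $d$ fixed first layer weights, a continuous activation function and a second layer of fixed size does so.
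\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

Feedforward neural networks build functions of many variables out of linear operations and one function of a single variable, the activation function $\sigma$. A basic question is how small such a network can be if it is to approximate all continuous functions. In this paper we study this question for the first layer of the two hidden layer feedforward neural network (TLFN) model. With $k$ neurons in the first hidden layer and $m$ neurons in the second, this model computes the function
\begin{equation} \label{eq:tlfn}
  \sum_{p=1}^{m} e_p \, \sigma \left( \sum_{j=1}^{k} c_{pj} \, \sigma(\bw^j \cdot \bx - \theta_j) - \zeta_p \right)
\end{equation}
of $\bx = (x_1, \ldots, x_d)$. We call the vectors $\bw^j \in \R^d$ the \emph{weights}, the numbers $\theta_j$, $\zeta_p$ the \emph{thresholds}, and the numbers $c_{pj}$, $e_p$ the \emph{coefficients}. Each of the $k$ outputs of the first layer is computed once and is shared by the whole second layer.

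If the number of neurons may grow with the precision, then one hidden layer is enough. Cybenko~\cite{C89} proved this for continuous sigmoidal activation functions, and Leshno, Lin, Pinkus and Schocken~\cite{LLPS93} for all continuous nonpolynomial ones. The situation changes when the size and the weights are prescribed. By a theorem of Lin and Pinkus~\cite{LP93}, sums of ridge functions $g(\bw \cdot \bx)$ with finitely many fixed directions are not dense when $d \ge 2$. Thus a second hidden layer is needed.

The classical source of networks of prescribed size is the theorem of Kolmogorov~\cite{K57}. It provides continuous functions $\phi_{pq}$ such that each $f \in C([0,1]^d)$ has the form
\begin{equation} \label{eq:kolmogorov}
  f(\bx) = \sum_{p=1}^{2d+1} g_p \left( \sum_{q=1}^{d} \phi_{pq}(x_q) \right)
\end{equation}
with continuous $g_p$. Lorentz~\cite{L62} replaced the $g_p$ by a single function, and Sprecher~\cite{S65} obtained the $\phi_{pq}$ from a single function by shifts and constant factors. Hedberg~\cite{H71} and Kahane~\cite{K75} gave proofs based on the Baire category theorem. Sternfeld~\cite{S85} showed that for $d \ge 2$ the number $2d+1$ of outer terms cannot be lowered. None of these refinements reduces the number of inner quantities. Even Sprecher's single inner function has to be evaluated at $d(2d+1)$ points, and each evaluation is a neuron of the first layer.

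Maiorov and Pinkus~\cite{MP99} derived from~\eqref{eq:kolmogorov} a TLFN of fixed size that approximates all continuous functions. Ismailov~\cite{I14} reduced its size. Guliyev and Ismailov~\cite{GI18} then gave an algorithm for a smooth sigmoidal $\sigma$ and took the $d$ coordinate vectors as weights. Their paper is the starting point of ours. In their network each of the $2d+2$ neurons of the second layer receives $d$ inputs, but the thresholds of these inputs vary from one neuron to another. Hence, when written in the form~\eqref{eq:tlfn}, it has a first layer of order $d^2$. This was pointed out, for all three constructions, by Cheng, Wang and Wang~\cite{CWW26}. It is natural to ask whether one first layer of $d$ neurons, or of slightly more, can serve the whole second layer.

Subsequent work has gone in other directions. Yarotsky~\cite{Y21} and Zhang, Shen and Yang~\cite{ZSY22} obtained networks of fixed size with explicit continuous activation functions, using more hidden layers. Cheng, Wang and Wang~\cite{CWW26} proved that $k = d$ and $m = 1$ suffice for a piecewise constant activation function, and also for a continuous one if the error is measured in $L^p$, $p < \infty$. They showed, for $d = 2$, that a continuous activation function cannot achieve this in the uniform norm.

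To our knowledge, no published model that approximates all continuous functions of $d$ variables combines the following properties:
\begin{enumerate}
  \item there are two hidden layers, whose sizes depend only on $d$;
  \item the activation function is continuous, and the approximation is uniform;
  \item the weights are fixed;
  \item the first layer has the least size compatible with (1)--(3).
\end{enumerate}
We construct such a model and show that, for $d \ge 2$, this least size is $d+1$. The $d$ coordinate vectors are not enough, however large the prescribed second layer is. They become enough once a single weight with nonzero coordinates is added. The positive result comes from an exact superposition theorem with $d+1$ inner quantities, and we also describe all systems of weights for which such a theorem holds. The price is a second layer whose size is exponential in $d$.

\section{The main results} \label{sec:result}

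We first fix the coefficients of our superpositions. Let $k \ge 2$. For each nonempty set $I \subseteq \{1, \ldots, k\}$ take $k 2^{|I|+1}$ vectors of $\R^k$ whose nonzero coordinates are exactly those with indices in $I$. Choose them so that the nonzero coordinates of all these vectors, taken together, are algebraically independent over $\Q$. The total number of vectors is
\begin{equation*}
  m_k := 2k(3^k - 1).
\end{equation*}
We denote them by $\bc^p = (c_{p1}, \ldots, c_{pk})$, $p = 1, \ldots, m_k$, and write $I_p$ for the set corresponding to $\bc^p$. Note that $m_{d+1} < 6(d+1)3^d$.

Let $\mathcal{M}$ be the set of continuous nondecreasing functions on $[-1,1]$. It is complete in the metric given by the uniform norm $\| \cdot \|$. A property holds for \emph{quasi-all} $\phi \in \mathcal{M}$ if it holds on a countable intersection of open dense subsets of $\mathcal{M}$. Such an intersection is dense by the Baire theorem.

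\begin{theorem} \label{thm:main}
Let $k \ge 2$, let the real numbers $\rho_1, \ldots, \rho_k$ be linearly independent over $\Q$, and put
\begin{equation*}
  K := \{ \bt \in [-1,1]^k : \rho_1 t_1 + \ldots + \rho_k t_k = 0 \}.
\end{equation*}
Then quasi-all $\phi \in \mathcal{M}$ are strictly increasing and have the following property. There are numbers $\zeta_p$ such that every $h \in C(K)$ can be written as
\begin{equation} \label{eq:main}
  h(\bt) = \sum_{p=1}^{m_k} g \left( \sum_{j=1}^{k} c_{pj} \phi(t_j) - \zeta_p \right), \qquad \bt \in K,
\end{equation}
with some $g \in C(\R)$.

In particular, let $\lambda_1, \ldots, \lambda_d$ be positive numbers with sum at most $1$ such that $1, \lambda_1, \ldots, \lambda_d$ are linearly independent over $\Q$. Then there are a continuous strictly increasing function $\phi$ and numbers $\zeta_p$ such that every $f \in C([0,1]^d)$ has the form
\begin{equation} \label{eq:cube}
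  f(\bx) = \sum_{p=1}^{m_{d+1}} g \left( \sum_{q=1}^{d} c_{pq} \phi(x_q) + c_{p,d+1} \, \phi \Bigl( \sum_{q=1}^{d} \lambda_q x_q \Bigr) - \zeta_p \right),
\end{equation}
where only $g \in C(\R)$ depends on $f$.
\end{theorem}

\begin{proof}
In this proof, a \emph{ridge sum} is a function $R(\by) = \sum_{p=1}^{m_k} g_p(\bc^p \cdot \by)$ on $\R^k$ with $g_p \in C(\R)$ and $|g_p| \le 2$. An average of ridge sums is a ridge sum. We write $\phi(\bt) := (\phi(t_1), \ldots, \phi(t_k))$. Most of the work goes into the following assertion.
\begin{itemize}
  \item[$(*)$] Let $\psi \in \mathcal{M}$, $\delta > 0$, $h \in C(K)$ and $\|h\| \le 1$. Then there are $\phi \in \mathcal{M}$ and a ridge sum $R$ such that $\|\phi - \psi\| < \delta$ and $|h(\bt) - R(\phi(\bt))| < 3/4$ for all $\bt \in K$.
\end{itemize}

The idea is as follows. The function $\phi$ will be a staircase with very steep ramps. A ridge sum can recognize the coordinates of $\bt$ that lie on flat parts of the staircase, but we do not ask it to recognize those that lie on ramps. The latter are close to a known finite set of rational numbers. Because the $\rho_j$ are independent, the single equation defining $K$ recovers all of them at once, provided that the other coordinates are known on a much finer scale. The finer scale has its own ramps, so we use many scales and average. The final count is modelled on Kolmogorov's, with scales in place of shifted grids.

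\smallskip
1. We begin with a property of ridge sums. Let $V \subset \Q$ be finite and nonempty, let $B$ be a compact interval, and let $r > 0$. We claim that there is $r' \in (0,r)$ with the following property. For any functions
\begin{equation*}
  b_I \colon V^I \to [-1,1], \qquad I \subseteq \{1, \ldots, k\},
\end{equation*}
where $b_{\varnothing}$ is a number, there is a ridge sum $R$ such that $|R| \le 3^k$ and
\begin{equation} \label{eq:read}
  |R(\by) - b_I(\bz)| \le \frac12
\end{equation}
whenever $I \subseteq \{1, \ldots, k\}$, $\bz \in V^I$ and $\by \in B^k$ satisfy
\begin{equation} \label{eq:clear}
  |y_j - z_j| \le r' \quad \text{for } j \in I, \qquad \dist(y_j, V) \ge r \quad \text{for } j \notin I.
\end{equation}

For $\bz \in V^{I_p}$ put $\bc^p \cdot \bz := \sum_{j \in I_p} c_{pj} z_j$, and let $Z_p$ be the set of these numbers. As $V \subset \Q$, different points $\bz$ give different numbers. Given $\beta > 0$, call an index $p$ \emph{accidental} at $\by$ if
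\begin{equation*}
  \dist(\bc^p \cdot \by, Z_p) \le 2\beta \qquad \text{and} \qquad \dist(y_j, V) \ge r \ \text{ for some } j \in I_p.
\end{equation*}
A general position argument shows that, for small $\beta$, at most $k$ indices are accidental at any point of $B^k$. Indeed, otherwise we can let $\beta \to 0$ and pass to a subsequence. We obtain a point $\by \in B^k$ and $k+1$ indices $p$, for each of which there are $\bz^p \in V^{I_p}$ and $j(p) \in I_p$ with
\begin{equation*}
  \sum_{j \in I_p} c_{pj} (y_j - z^p_j) = 0, \qquad y_{j(p)} \notin V.
\end{equation*}
This equation can be solved for $c_{p,j(p)}$. Suppose that these $k+1$ vectors have $P$ nonzero coordinates in total. Then all $P$ of them lie in the field generated over $\Q$ by $y_1, \ldots, y_k$ and $P - (k+1)$ further numbers. That field has transcendence degree at most $P - 1$, which contradicts algebraic independence.

Fix such a $\beta$, small enough that for each $p$ the points of $Z_p$ are more than $4\beta$ apart. Choose $r' \in (0,r)$ with $r' \sum_j |c_{pj}| \le \beta$ for all $p$. These choices do not involve the functions $b_I$. Now put
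\begin{equation*}
  a_I(\bz) := \sum_{J \subseteq I} (-1)^{|I \setminus J|} \, b_J(\bz|_J), \qquad \bz \in V^I.
\end{equation*}
Then $|a_I| \le 2^{|I|}$, and by inclusion and exclusion
\begin{equation} \label{eq:mobius}
  \sum_{J \subseteq I} a_J(\bz|_J) = b_I(\bz).
\end{equation}
Define $g_p$ by
\begin{equation*}
  g_p(u) := \frac{a_{I_p}(\bz)}{k 2^{|I_p|+1}} \qquad \text{if } \bz \in V^{I_p} \text{ and } |u - \bc^p \cdot \bz| \le \beta,
\end{equation*}
by $g_p(u) := 0$ if $\dist(u, Z_p) \ge 2\beta$, and by linear interpolation elsewhere. Thus $|g_p| \le 1/(2k)$. The function
\begin{equation*}
  R(\by) := a_{\varnothing} + \sum_{p=1}^{m_k} g_p(\bc^p \cdot \by)
\end{equation*}
is a ridge sum, since the constant can be added to $g_1$. Also $|R| \le 1 + m_k/(2k) = 3^k$.

Let~\eqref{eq:clear} hold. For nonempty $J \subseteq I$, the terms with $I_p = J$ add up to $a_J(\bz|_J)$. By~\eqref{eq:mobius}, all such terms together with the constant give $b_I(\bz)$. A term with $I_p \not\subseteq I$ vanishes unless $p$ is accidental at $\by$. So the remaining terms contribute at most $k \cdot 1/(2k)$ in absolute value. This proves~\eqref{eq:read}.

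\smallskip
2. Let $\psi$, $\delta$ and $h$ be as in $(*)$. In this step we choose the positions and the heights of the ramps. Put $B := [\psi(-1) - \delta, \psi(1) + \delta]$ and fix an integer $N > 8k(3^k + 1)$. Take $\gamma > 0$ such that
\begin{equation} \label{eq:gamma}
  |h(\bt) - h(\bt')| \le \frac18 \qquad \text{if } \bt, \bt' \in K \text{ and } \max_j |t_j - t'_j| \le \gamma.
\end{equation}
Choose a finite set $U_0 \subset \Q \cap (-1,1)$ with at least two points, positive rational \emph{heights} $\eta(\tau)$ for $\tau \in U_0$, and a rational number $\eta_0$, so that the step function
\begin{equation*}
  S(u) := \eta_0 + \sum_{\tau \in U_0, \ \tau < u} \eta(\tau)
\end{equation*}
differs from $\psi$ by at most $\delta/4$ on $[-1,1]$. Put $r_1 := \delta/4$.

Suppose that $1 \le n \le N$ and that $U_{n-1}$ and $r_n$ are already defined. Let $\mu_n$ be the least nonzero number of the form $|\sum_{j=1}^k \rho_j (\tau_j - \tau'_j)|$ with $\tau_j, \tau'_j \in U_{n-1}$. Choose a finite set $U_n$ with $U_{n-1} \subset U_n \subset \Q \cap (-1,1)$. Its points cut $[-1,1]$ into closed intervals, which we call \emph{$n$-cells}. We take $U_n$ so fine that the greatest length $\ell_n$ of an $n$-cell satisfies
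\begin{equation} \label{eq:mesh}
  3 \ell_n \le \gamma, \qquad 3 \ell_n \sum_{j=1}^k |\rho_j| < \mu_n.
\end{equation}
Give the points $\tau \in U_n \setminus U_{n-1}$ positive rational heights $\eta(\tau)$ whose sum is at most $r_n/2$. The \emph{value} of an $n$-cell $\Delta$ is the rational number
\begin{equation*}
  \eta_0 + \sum_{\tau \in U_n, \ \tau \le \min \Delta} \eta(\tau).
\end{equation*}
The values increase strictly from left to right. Let $V_n$ be the set of these values, and let $\Delta_n(z)$ be the $n$-cell with value $z$. Apply Step~1 to $V_n$, $B$ and $r = r_n$, and put $r_{n+1} := r'/3$.

This defines $U_0, \ldots, U_N$ and $r_1, \ldots, r_{N+1}$. Since $r_{n+1} < r_n/3$, we have
\begin{equation} \label{eq:tail}
  \sum_{\tau \in U_N \setminus U_n} \eta(\tau) \le r_{n+1}, \qquad n = 0, \ldots, N.
\end{equation}

\smallskip
3. We now define $\phi$. Take $\omega > 0$ smaller than the length of every $N$-cell, and such that $\psi$ varies by at most $\delta/4$ on intervals of length $\omega$. The \emph{ramps} $[\tau, \tau + \omega]$, $\tau \in U_N$, are then pairwise disjoint. With $\chi(u) := \min\{\max\{u, 0\}, 1\}$, put
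\begin{equation*}
  \phi_n(u) := \eta_0 + \sum_{\tau \in U_n} \eta(\tau) \, \chi \left( \frac{u - \tau}{\omega} \right), \qquad \phi := \phi_N.
\end{equation*}
Then $\phi \in \mathcal{M}$, and $\|\phi - \phi_n\| \le r_{n+1}$ by~\eqref{eq:tail}. The number $\phi_0(u)$ lies between $S(\max\{u - \omega, -1\})$ and $S(u)$. Hence $\|\phi_0 - \psi\| \le \delta/2$ and $\|\phi - \psi\| < \delta$. In particular, $\phi$ takes its values in $B$.

Define the \emph{depth} of a point $u$ on the ramp $[\tau, \tau + \omega]$ as
\begin{equation*}
  D(u) := \eta(\tau) \min \left\{ \frac{u - \tau}{\omega}, \ 1 - \frac{u - \tau}{\omega} \right\},
\end{equation*}
and put $D(u) := 0$ outside the ramps. For $1 \le n \le N$ the following two statements hold.
\begin{itemize}
  \item[(A)] If $D(u) \le 2r_{n+1}$, then there is $z \in V_n$ such that $|\phi(u) - z| \le 3r_{n+1}$ and $\dist(u, \Delta_n(z)) \le \omega$.
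  \item[(B)] If $D(u) > 2r_n$, then $\dist(\phi(u), V_n) \ge r_n$ and $\dist(u, U_{n-1}) \le \omega$.
\end{itemize}
Indeed, if $u$ is not on the ramp of a point of $U_n$, then $\phi_n(u)$ is the value of the $n$-cell containing $u$. If $u$ is on the ramp of $\tau \in U_n$, then $\phi_n(u)$ lies between the values of the two $n$-cells that meet at $\tau$. Both cells are within $\omega$ of $u$, and their values are consecutive elements of $V_n$. In this case $\dist(\phi_n(u), V_n) = D(u)$, and the distance is attained at one of these two values. Since $\|\phi - \phi_n\| \le r_{n+1}$, we get (A) in both cases. If $D(u) > 2r_n$, then $u$ is on the ramp of a point $\tau$ with $\eta(\tau) > r_n$. By~\eqref{eq:tail}, $\tau \in U_{n-1}$. Therefore $\dist(\phi(u), V_n) \ge D(u) - r_{n+1} \ge r_n$, which gives (B).

\smallskip
4. In this step we use the equation defining $K$. For $1 \le n \le N$, $I \subseteq \{1, \ldots, k\}$ and $\bz \in V_n^I$, let $K_n(I, \bz)$ be the set of all $\bt \in K$ such that
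\begin{equation*}
  \dist(t_j, \Delta_n(z_j)) \le \omega \quad \text{for } j \in I, \qquad \dist(t_j, U_{n-1}) \le \omega \quad \text{for } j \notin I.
\end{equation*}
We claim that $h$ varies by at most $1/8$ on this set.

Let $\bt, \bt' \in K_n(I, \bz)$. For $j \in I$ we have $|t_j - t'_j| \le \ell_n + 2\omega \le 3\ell_n$. For $j \notin I$ choose $\tau_j, \tau'_j \in U_{n-1}$ within $\omega$ of $t_j$ and $t'_j$ respectively. Since $\sum_{j=1}^k \rho_j (t_j - t'_j) = 0$, we obtain from~\eqref{eq:mesh} that
\begin{equation*}
  \Bigl| \sum_{j \notin I} \rho_j (\tau_j - \tau'_j) \Bigr| \le 2\omega \sum_{j \notin I} |\rho_j| + 3\ell_n \sum_{j \in I} |\rho_j| < \mu_n.
\end{equation*}
By the definition of $\mu_n$, the sum on the left is zero. The differences $\tau_j - \tau'_j$ are rational, so all of them vanish. Thus $|t_j - t'_j| \le 2\omega \le 3\ell_n$ for $j \notin I$ as well. The claim follows from~\eqref{eq:mesh} and~\eqref{eq:gamma}.

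\smallskip
5. We can now prove $(*)$. For each $n = 1, \ldots, N$, let $b_I(\bz)$ be the value of $h$ at some point of $K_n(I, \bz)$, or $0$ if this set is empty. Let $R_n$ be the ridge sum that Step~1 provides for these functions, with $V = V_n$, $r = r_n$ and $r' = 3r_{n+1}$. Put $R := (R_1 + \ldots + R_N)/N$.

Fix $\bt \in K$. Call $n$ \emph{bad} if one of the depths $D(t_1), \ldots, D(t_k)$ belongs to $(2r_{n+1}, 2r_n]$. These intervals are pairwise disjoint, so at most $k$ numbers $n$ are bad. For them we use only the bound $|h(\bt) - R_n(\phi(\bt))| \le 3^k + 1$.

If $n$ is not bad, put $I := \{ j : D(t_j) \le 2r_{n+1} \}$. Then (A) applies to $t_j$ for $j \in I$, and (B) applies for $j \notin I$. They give a point $\bz \in V_n^I$ such that $\bt \in K_n(I, \bz)$ and $\by = \phi(\bt)$ satisfies~\eqref{eq:clear}. By Step~4 and~\eqref{eq:read},
\begin{equation*}
  |h(\bt) - R_n(\phi(\bt))| \le |h(\bt) - b_I(\bz)| + |b_I(\bz) - R_n(\phi(\bt))| \le \frac58.
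\end{equation*}
Averaging over $n$, we obtain
\begin{equation*}
  |h(\bt) - R(\phi(\bt))| \le \frac58 + \frac{k(3^k + 1)}{N} < \frac34.
\end{equation*}

\smallskip
6. The passage from $(*)$ to an exact formula follows Hedberg~\cite{H71} and Kahane~\cite{K75}. Let $h_1, h_2, \ldots$ be dense in the unit ball of $C(K)$. Let $\mathcal{O}_i$ be the set of those $\phi \in \mathcal{M}$ for which some ridge sum $R$ satisfies $|h_i(\bt) - R(\phi(\bt))| < 3/4$ on $K$. This set is open, since $K$ is compact and $R$ is uniformly continuous on bounded sets. It is dense by $(*)$. For rational $u < u'$ in $[-1,1]$, the set $\{ \phi \in \mathcal{M} : \phi(u) < \phi(u') \}$ is also open and dense. Let $\phi$ belong to all these sets. Then $\phi$ is strictly increasing, and for every $h$ with $\|h\| \le 1$ there is a ridge sum $R$ with $|h(\bt) - R(\phi(\bt))| \le 7/8$ on $K$.

Apply this to $h$, then to $8/7$ times the remainder, and so on. We get ridge sums $R^{(i)}$ with $h(\bt) = \sum_{i \ge 0} (7/8)^i R^{(i)}(\phi(\bt))$. The univariate terms of the $R^{(i)}$ are bounded by $2$, so for each $p$ the corresponding series converges uniformly. Thus
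\begin{equation*}
  h(\bt) = \sum_{p=1}^{m_k} g_p(\bc^p \cdot \phi(\bt)), \qquad g_p \in C(\R).
\end{equation*}
By homogeneity, the same holds for every $h \in C(K)$. Choose $\zeta_p$ so that the compact sets $\{ \bc^p \cdot \phi(\bt) - \zeta_p : \bt \in K \}$ are pairwise disjoint. Put $g(u) := g_p(u + \zeta_p)$ on the $p$-th set and extend $g$ continuously to $\R$. This gives~\eqref{eq:main}.

Finally, take $k = d+1$ and $(\rho_1, \ldots, \rho_k) = (\lambda_1, \ldots, \lambda_d, -1)$. The map $\bx \mapsto (\bx, \sum_q \lambda_q x_q)$ embeds $[0,1]^d$ in $K$. By the Tietze extension theorem, \eqref{eq:cube} follows from~\eqref{eq:main}.
\end{proof}

The proof used only one linear relation, in which every coordinate takes part. The next theorem shows that this is exactly what is needed.

\begin{theorem} \label{thm:criterion}
Let $d \ge 2$, $a < b$ and $\bw^1, \ldots, \bw^k \in \R^d$. The following conditions are equivalent.
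\begin{enumerate}
  \item There are an integer $m$, real numbers $c_{pj}$ and functions $\phi_j \in C(\R)$ such that every $f \in C([a,b]^d)$ has the form
  \begin{equation} \label{eq:general}
    \sum_{p=1}^{m} g_p \left( \sum_{j=1}^{k} c_{pj} \phi_j(\bw^j \cdot \bx) \right)
  \end{equation}
  with some $g_p \in C(\R)$.
  \item Any $k - 1$ of the vectors $\bw^1, \ldots, \bw^k$ span $\R^d$.
\end{enumerate}
If they hold, one can take $m = m_k$ and $g_p(u) = g(u - \zeta_p)$, with $\zeta_p$ independent of $f$.
\end{theorem}

\begin{proof}
Assume (2). For each $j$, some linear relation among the weights involves $\bw^j$. A real vector space is not a finite union of proper subspaces. Hence there is a relation $\sum_j \nu_j \bw^j = 0$ with all $\nu_j \ne 0$. Choose $\alpha_j > 0$ so that $|\alpha_j \bw^j \cdot \bx| \le 1$ on $[a,b]^d$ and the numbers $\rho_j := \nu_j / \alpha_j$ are linearly independent over $\Q$. The weights span $\R^d$, so $\bx \mapsto (\alpha_j \bw^j \cdot \bx)_{j=1}^k$ embeds $[a,b]^d$ in $K$. Theorem~\ref{thm:main} and the Tietze theorem now give (1) and the last assertion. Here $\phi_j(u) := \phi(\alpha_j u)$, with $\phi$ extended continuously to $\R$.

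Conversely, assume (1), and suppose that some $\bv \ne 0$ is orthogonal to all the weights except possibly one, say $\bw^k$. The functions~\eqref{eq:general} separate points, so $\bw^k \cdot \bv \ne 0$. As $d \ge 2$, there is $\bu \ne 0$ orthogonal to $\bw^k$. Take a parallelogram $\{ \bx^0 + s\bu + t\bv : 0 \le s, t \le s_0 \}$ inside the box. On it, the inner sums in~\eqref{eq:general} are equal to
\begin{equation*}
  A_p(s) + c_{pk} y, \qquad y := \phi_k(\bw^k \cdot (\bx^0 + t\bv)),
\end{equation*}
with continuous $A_p$. Again because points are separated, $t \mapsto y$ is injective. So it is a homeomorphism of $[0, s_0]$ onto an interval $Y$. Therefore every continuous function $F$ on $[0, s_0] \times Y$ has the form
\begin{equation*}
  F(s, y) = \sum_{p=1}^{m} g_p(A_p(s) + c_{pk} y).
\end{equation*}
By the open mapping theorem, the $g_p$ can be taken continuous and bounded on $\R$ by $C\|F\|$, where $C$ does not depend on $F$.

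Fix a continuous function $\xi$ on $\R$ that vanishes outside $Y$, has integral zero and satisfies $\|\xi\| = 1$. Put $E(s) := \int_Y F(s,y) \xi(y) \, dy$. The terms with $c_{pk} = 0$ do not contribute to $E$. Translating the variable of integration in the other terms, we find for $\|F\| \le 1$ that
\begin{equation*}
  |E(s) - E(0)| \le C \sum_{p \colon c_{pk} \ne 0} \int_{\R} \left| \xi \Bigl( y - \frac{A_p(s)}{c_{pk}} \Bigr) - \xi \Bigl( y - \frac{A_p(0)}{c_{pk}} \Bigr) \right| dy.
\end{equation*}
The right side does not depend on $F$ and tends to $0$ as $s \to 0$. But for $F(s,y) = \min\{ns, 1\} \, \xi(y)$ and all large $n$ we have $E(1/n) - E(0) = \int \xi^2 > 0$. This contradiction proves (2).
\end{proof}

We now return to neural networks. Guliyev and Ismailov~\cite[Theorem~2.1 and its proof]{GI18} construct, for a given interval $[a,b]$, a computable, infinitely differentiable, sigmoidal function $\sigma$ with the following property (see also~\cite{GI16}).
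\begin{itemize}
  \item[(U)] The functions $\alpha \sigma(u - \theta) - \gamma$, where $\alpha, \theta, \gamma \in \R$, are dense in $C[a,b]$.
\end{itemize}

\begin{theorem} \label{thm:network}
Let $d \ge 2$ and $a < b$.
\begin{enumerate}
  \item Let $\sigma \in C(\R)$ have property \textup{(U)}. Put $k = d+1$ and $m = m_{d+1} + 1$. Let $\bw^1, \ldots, \bw^d$ be the coordinate vectors, and let $\bw^{d+1} = (1/d, \ldots, 1/d)$. Then the networks~\eqref{eq:tlfn}, with arbitrary coefficients and thresholds, are dense in $C([a,b]^d)$. One can also require that $e_1 = \ldots = e_{m-1}$.
  \item Let $k \le d$, and let $\bw^1, \ldots, \bw^k \in \R^d$ be fixed. Then there is $f \in C([a,b]^d)$ that, for every $m$, lies at a positive uniform distance from the set of all functions~\eqref{eq:general} with continuous $\phi_j$, arbitrary $g_p$ and arbitrary $c_{pj}$. In particular, for every $m$ and every continuous $\sigma$, the networks~\eqref{eq:tlfn} with these weights are not dense in $C([a,b]^d)$.
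\end{enumerate}
\end{theorem}

\begin{proof}
We start with (1). Let $f \in C([a,b]^d)$ and $\varepsilon > 0$. Any $d$ of the given weights span $\R^d$, so by Theorem~\ref{thm:criterion}
\begin{equation*}
  f(\bx) = \sum_{p=1}^{m-1} g \left( \sum_{j=1}^{d+1} c_{pj} \phi_j(\bw^j \cdot \bx) - \zeta_p \right).
\end{equation*}
Let $\Lambda$ be a compact interval whose interior contains all the arguments of $g$ in this formula. By (U) and an affine change of variable, some function $G(u) = \alpha \sigma(\beta u - \theta) - \gamma$ differs from $g$ by less than $\varepsilon/(2m)$ on $\Lambda$. Replace $g$ by $G$. Next, since $\bw^j \cdot \bx \in [a,b]$, we can use (U) to replace each $\phi_j$ by a function $\alpha_j \sigma(u - \theta_j) - \gamma_j$. As $G$ is uniformly continuous on $\Lambda$, this can be done with an additional error below $\varepsilon/2$. The constants $\gamma_j$ are absorbed by the thresholds of the second layer. The constant $-(m-1)\gamma$ is produced by one more neuron with zero incoming coefficients. This proves (1).

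We turn to (2). If the weights do not span $\R^d$, then all functions~\eqref{eq:general} are constant in some direction $\bv \ne 0$, and $f(\bx) = \bv \cdot \bx$ will do. So let the weights form a basis. We first study functions on $[0,1]^2$ of the form
\begin{equation} \label{eq:planar}
  F(s,t) = R(\phi(s), \psi(t)), \qquad R(y_1, y_2) = \sum_{p=1}^{m} g_p(\alpha_p y_1 + \beta_p y_2),
\end{equation}
with continuous $\phi$, $\psi$ and arbitrary $g_p$, $\alpha_p$, $\beta_p$. The argument has four steps.

\smallskip
1. We define continuous functions $f_m \colon [0,1]^2 \to [0,1]$ that vanish on the boundary of the square. Let $f_0(s,t) := \sin \pi s \, \sin \pi t$. Divide $[0,1]$ into consecutive closed intervals $E_1, \ldots, E_{10}$ of equal length, and let $E'_i$, $E''_i$ be the halves of $E_i$. Put $o_i := 0$ for $i \le 5$ and $o_i := 5$ for $i > 5$. Consider, for $i = 1, \ldots, 10$, the rectangles
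\begin{gather}
  E'_i \times E_{2 + o_i}, \qquad E''_i \times E_{4 + o_i}, \label{eq:first} \\
  E_{7 - o_i} \times E'_i, \qquad E_{9 - o_i} \times E''_i. \label{eq:second}
\end{gather}
Those in~\eqref{eq:first} lie in the two diagonal quarters of the square, and those in~\eqref{eq:second} lie in the other two quarters. All forty have disjoint interiors. Let $f_m$ be a copy of $f_{m-1}$, rescaled along the axes, on each of these rectangles, and zero elsewhere.

\smallskip
2. We show by induction on $m$ that
\begin{equation} \label{eq:lower}
  \varepsilon := \sup |f_m - F| \ge 2^{-m}
\end{equation}
for every function~\eqref{eq:planar} with strictly increasing $\phi$ and $\psi$. For $m = 0$ we have $F = 0$, and this is clear.

Let $m \ge 1$. We may assume that $(\alpha_m, \beta_m) \ne (0,0)$, since a constant is a ridge function in every direction. Writing $|\cdot|$ also for the length of an interval, take the least of the twenty numbers $|\alpha_m| \, |\phi(E_i)|$ and $|\beta_m| \, |\psi(E_i)|$. Suppose that it is $|\alpha_m| \, |\phi(E_i)|$. The other case is symmetric and uses~\eqref{eq:second} instead of~\eqref{eq:first}. Then $\beta_m \ne 0$.

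Suppose first that $|\phi(E'_i)| \le |\phi(E''_i)|$. Choose $v_1$ with $\phi(E'_i) + v_1 \subseteq \phi(E''_i)$, and put $v_2 := -\alpha_m v_1 / \beta_m$. Since $|v_1| \le |\phi(E_i)|$, we have $|v_2| \le |\psi(E_l)|$ for all $l$. Hence for $(s,t) \in E'_i \times E_{2+o_i}$ the point $(\phi(s) + v_1, \psi(t) + v_2)$ is the image under $(\phi, \psi)$ of a point of
\begin{equation*}
  E''_i \times (E_{1+o_i} \cup E_{2+o_i} \cup E_{3+o_i}).
\end{equation*}
The function $f_m$ vanishes on this set. Therefore the function
\begin{equation*}
  R(\phi(s), \psi(t)) - R(\phi(s) + v_1, \psi(t) + v_2)
\end{equation*}
differs from $f_m$ by at most $2\varepsilon$ on $E'_i \times E_{2+o_i}$. The $m$-th term cancels, so this function has the form~\eqref{eq:planar} with $m-1$ terms. On this rectangle $f_m$ is a copy of $f_{m-1}$, and the induction hypothesis gives $2\varepsilon \ge 2^{-(m-1)}$. If $|\phi(E'_i)| > |\phi(E''_i)|$, the same argument moves $E''_i \times E_{4+o_i}$ into $E'_i \times (E_{3+o_i} \cup E_{4+o_i} \cup E_{5+o_i})$, where $f_m$ also vanishes. This proves~\eqref{eq:lower}.

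\smallskip
3. We remove the monotonicity assumption. Put $\kappa := 2^{-m-3}$ and
\begin{equation*}
  f^*_m(s,t) := f_m(s,t) + \kappa (s + t).
\end{equation*}
Choose a positive integer $n$ such that $f_m$ varies by at most $2^{-m-2}$ on squares of side $1/n$. We claim that $\sup |f^*_m - F| \ge \kappa/(2n)$ for every function~\eqref{eq:planar}.

Suppose not. If $\phi(s) = \phi(s')$, then $F(s,0) = F(s',0)$. Since $f^*_m(s,0) = \kappa s$, this forces $|s - s'| < 1/n$. So $\phi(s') - \phi(s)$ has a constant sign on the connected set $\{ (s,s') \in [0,1]^2 : s' - s \ge 1/n \}$. Changing the signs of $\phi$ and of all $\alpha_p$ if necessary, we may take this sign positive. The piecewise linear function $\widetilde{\phi}$ that interpolates $\phi$ at the points $i/n$ is then strictly increasing. By the intermediate value theorem, for every $s$ there is $s^*$ with $|s^* - s| \le 1/n$ and $\phi(s^*) = \widetilde{\phi}(s)$. Define $\widetilde{\psi}$ and $t^*$ in the same way. Then
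\begin{equation*}
  |R(\widetilde{\phi}(s), \widetilde{\psi}(t)) - f_m(s,t)| = |F(s^*, t^*) - f_m(s,t)| \le \frac{\kappa}{2n} + 2\kappa + 2^{-m-2} < 2^{-m}
\end{equation*}
on the whole square, contrary to~\eqref{eq:lower}.

\smallskip
4. Let $\bv^1, \ldots, \bv^d$ be the basis dual to the weights. Take a parallelogram $\{ \bx^0 + s\bv^1 + t\bv^2 : 0 \le s, t \le s_0 \}$ inside the box. On it $\bw^1 \cdot \bx$ depends only on $s$, $\bw^2 \cdot \bx$ depends only on $t$, and the other products $\bw^j \cdot \bx$ are constant. So each function~\eqref{eq:general} restricts to a function of the form~\eqref{eq:planar}. In $[0, s_0]^2$ choose pairwise disjoint closed squares $Q_1, Q_2, \ldots$, with sides parallel to the axes, that shrink to a point outside their union. Let $f$ be a rescaled copy of $2^{-m} f^*_m$ on $Q_m$, and zero at the limit point. This is a continuous function on a compact set, so it extends continuously to $[a,b]^d$. Step~3, applied on $Q_m$, shows that $f$ has the required property.
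\end{proof}

\begin{remark}
Formula~\eqref{eq:cube} has a consequence for ridge functions. The points
\begin{equation*}
  \bigl( \phi(x_1), \ldots, \phi(x_d), \phi(\lambda_1 x_1 + \ldots + \lambda_d x_d) \bigr), \qquad \bx \in [0,1]^d,
\end{equation*}
form the graph of a continuous function over a $d$-dimensional cube. Every continuous function on this hypersurface of $\R^{d+1}$ is a sum of continuous ridge functions with the $m_{d+1}$ fixed directions $\bc^p$. Kolmogorov's formula gives a $d$-dimensional set with such a property in $\R^{2d+1}$. Codimension one is the least possible. Indeed, a sum of $m$ ridge functions is annihilated by a product of $m$ difference operators with small steps orthogonal to its directions, so these sums cannot exhaust the continuous functions on a set with interior points.
\end{remark}

\begin{remark}
Theorem~\ref{thm:network}(2) shows that the network of~\cite{GI18} loses its approximation property if its first layer thresholds are required to be the same for all neurons of the second layer. Continuity of the inner functions is essential here, as the piecewise constant construction of~\cite{CWW26} shows. Our lower bound concerns weights fixed in advance. It does not cover $d$ weights that are allowed to change with the required precision. Likewise, Theorem~\ref{thm:criterion} is a criterion for exact representation, and we do not claim that its condition is necessary for approximation.
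\end{remark}

\begin{remark}
Our results minimize the first layer, not the total number of neurons. With $d+1$ inner quantities, the least possible number of outer terms in an exact representation is at most $m_{d+1}$. For $d \ge 2$ it is at least $2d+1$, by Sternfeld's theorem~\cite{S85}. We do not know whether it must grow exponentially. Also, the function $\phi$ of Theorem~\ref{thm:main} is obtained by a category argument, and no smoothness is claimed for it. This does not affect Theorem~\ref{thm:network}(1), where one may use the computable and infinitely differentiable activation function of~\cite{GI18}.
\end{remark}

\end{document}
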